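\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{theorem}{Theorem}

\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\phi}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\title{On Searching a Layered Graph with Several Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layered graph traversal, a goal must be reached in a weighted graph that is revealed one layer at a time, each layer having at most $w$ vertices. For one robot, the optimal competitive ratio is $\Theta(2^w)$ deterministically and $\Theta(w^2)$ with randomization. Kao, Ma, Sipser and Yin~\cite{KMSY} raised the problem of searching with $\lambda$ robots. Charging the robots for their total distance, we prove that a second robot lowers the optimal randomized ratio to $\Theta(\log^2 w)$. We also prove that, for every $\lambda\le w$, the optimal deterministic ratio is $\lambda2^{w/\lambda}$, up to a factor polylogarithmic in this quantity.
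\end{abstract}

\section{Introduction}

A layered graph of width $w$ has its vertices arranged in layers of size at most $w$, with weighted edges between consecutive layers. A team of $\lambda$ robots starts at the source and must bring one of its members to a goal in the last layer. The team sees a layer only after some robot has reached the preceding one. The competitive ratio compares the total distance travelled by the robots with the length of a shortest path to the goal.

The problem grew out of the cow-path problem~\cite{BCR}, in which the goal lies on one of $w$ rays. Kao, Reif and Tate~\cite{KRT} gave a randomized algorithm for one robot on the rays. Kao, Ma, Sipser and Yin~\cite{KMSY} proved it optimal, using a reduction to cyclic algorithms whose proof Ma and Yin~\cite{MY} have now supplied. The optimal deterministic ratio for $\lambda$ robots on the rays is also found in~\cite{KMSY}. It equals
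\[
\lambda+2\,\frac{(w-\lambda+1)^{w-\lambda+1}}{(w-\lambda)^{w-\lambda}},
\]
which is $\Theta(w)$ for all $\lambda\le w$. The last problem posed in~\cite[\S4]{KMSY} is to carry this study of several robots over to layered graphs.

For one robot, layered graphs are well understood. The model is due to Papadimitriou and Yannakakis~\cite{PY}. Fiat et al.~\cite{Fiat} proved a deterministic lower bound of $2^{w-2}$, Burley~\cite{Burley} gave an upper bound of $O(w2^w)$, and Coester and Tudose~\cite{CT} reached $O(2^w)$. Ramesh~\cite{Ramesh} showed that the randomized ratio is polynomial, and Bubeck, Coester and Rabani~\cite{BCR22,BCR23} showed that it is $\Theta(w^2)$. A randomized ratio of $O(\log^2w)$ is possible when all edges have length one~\cite{BCC}. Teams appear in two neighbouring problems, with different benchmarks. In~\cite{CV} the offline solution has as many servers as the algorithm, and in collective tree exploration~\cite{CM24,CM26} the bounds involve the size of the whole tree. We know of no earlier bound for a team on general layered graphs that improves on the bounds for one robot.

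This paper shows that extra robots help far more on layered graphs than on rays. Write $R(w,\lambda)$ and $D(w,\lambda)$ for the optimal randomized and deterministic ratios. We prove that
\[
R(w,2)=\Theta(\log^2w),
\qquad
\frac N8\le D(w,\lambda)\le O(N\log^4N)\quad\text{for }N=\lambda2^{w/\lambda},\ \lambda\le w.
\]
In particular, $\Theta(w/\log w)$ deterministic robots are necessary and sufficient for a polynomial ratio.

Both algorithms take the remaining weight $x^{-\alpha}$ of a path searched to distance $x$, as used in~\cite{MY}, and apply it recursively at the forks of a tree, with a large exponent. This amounts to minimising a power regularizer, and we claim no novelty for that device. Regularizing on an evolving tree, and deleting a leaf by sending its length to infinity, come from~\cite{BCR22}. Spreading robots by a convex potential is the method of Cosson and Massouli\'e~\cite{CM24}, whose polylogarithmic bound for collective exploration~\cite{CM26} is a close relative of Proposition~\ref{process}. What a team adds is that a robot may skip a layer. We show that one robot can cheaply serve each layer with high probability, and that two independent such robots can cover for each other.

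\section{Preliminaries}

We first fix the model and state the two results that we use without proof. The notation is collected in Appendix~\ref{section-notation}. We assume $w\ge2$ throughout.

\subsection{Algorithms and competitive ratio}

An \emph{instance} is a finite undirected graph with nonnegative edge lengths and layers $L_0=\{s\}$, $L_1,\ldots,L_T=\{g\}$, each of size at most $w$. Every edge joins two consecutive layers. The distance from $s$ to $g$ is finite and is denoted by $\OPT$. As in the cow-path problem, we normalize by assuming $\OPT\ge1$.

All robots start at $s$ and are controlled by one algorithm, which does not know $T$ in advance. In \emph{round} $t$, the layer $L_t$ and its edges to $L_{t-1}$ are revealed. The robots then move in the revealed graph, and at least one of them must end the round on $L_t$. That robot \emph{serves} the round. An algorithm is \emph{$c$-competitive} if, on every instance fixed in advance, the expected total distance travelled is at most $c\cdot\OPT$. The ratios $D(w,\lambda)$ and $R(w,\lambda)$ are the infima of such $c$ over deterministic and randomized algorithms, respectively.

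An algorithm is \emph{lazy} if in each round only one robot moves, along a shortest revealed path to the vertex that it serves. By the triangle inequality, postponing all other moves makes any algorithm lazy at no extra cost.

\subsection{Two results for one robot}

\begin{fact}[{\cite[Theorems 1 and 3]{BCR22}}]\label{one-upper}
For an absolute constant $C_0$, there is a randomized $C_0w^2$-competitive algorithm with one robot.
\end{fact}

In \emph{set chasing}, one server starts at a given point of a metric space. It receives nonempty subsets of the space one at a time and must move into each. We write $\opt$ for the least offline cost.

\begin{fact}[{\cite[Section 4]{BCR23}}]\label{one-lower}
There is a constant $c_0>0$ such that, for every large $n$, some connected graph $M$ with at most $n$ vertices and unit edges has the following property. No randomized online algorithm for set chasing on $M$ has expected cost at most $c_0(\log n)^2\,\opt+\kappa$ on all request sequences, for any constant $\kappa$.
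\end{fact}

\subsection{Reduction to trees}\label{section-trees}

For the upper bounds we replace the graph by a tree, as in~\cite{Fiat}. Let $d_t$ denote distance in the graph revealed by round $t$, and ignore the vertices $v\in L_t$ with $d_t(s,v)=\infty$. For any other $v\in L_t$, take a shortest revealed path from $s$ to $v$, and let $u$ be its first vertex in $L_{t-1}$. The part up to $u$ avoids $L_t$, so it has length $d_{t-1}(s,u)$. Make $u$ the parent of $v$, with an edge of length $d_t(u,v)$. By induction, $v$ has depth $d_t(s,v)$.

Next, suppose $u\in L_{t-1}$ has $j\ge1$ children. Hang from $u$ a binary tree with $j$ leaves, positive edge lengths and depth at most $2^{-t}$ (a single edge if $j=1$). Identify its leaves with the children, and add each child's original edge length to its leaf edge. No distance decreases.

The resulting tree is built online, has positive edge lengths, and has at most two children per vertex. We write $d$ for its metric and $\Lambda$ for the depth of $g$, so that
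\begin{equation}\label{depth}
\Lambda\le\OPT+1\le2\,\OPT.
\end{equation}
We let robots stand at arbitrary points of this tree. A real robot moves only when its counterpart in the tree serves a round. Since $d$ dominates the revealed graph distance between layer vertices, the real robots pay no more than their counterparts.

\subsection{States, weights, and shares}

Fix $0<\eta\le1/4$, and define
\[
\alpha\defeq\ln(1/\eta)>1,\qquad \ph(x)\defeq x^{-\alpha}.
\]
The exponent is chosen so that $\eta^{-1/\alpha}=e$.

A \emph{state} is a finite nonempty set of points of the tree, called \emph{frontiers}, none of which lies below another. A \emph{fork} is a point where the paths from $s$ to two frontiers separate. Forks and frontiers are called \emph{nodes}. They form a tree in which each fork has two children. Let $\ell(v)$ be the distance from node $v$ to its parent node, or to $s$ if $v$ is the top node.

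Each node has a \emph{height} $h(v)$ and a \emph{reach} $r(v)\defeq\ell(v)+h(v)$. A frontier has height $0$. The height of a fork $v$ with children $a,b$ is defined by adding their weights:
\begin{equation}\label{height}
\ph\bigl(h(v)\bigr)=\ph\bigl(r(a)\bigr)+\ph\bigl(r(b)\bigr).
\end{equation}
The \emph{proportion} of the child $a$ is
\begin{equation}\label{proportion}
p(a)\defeq\frac{\ph(r(a))}{\ph(h(v))}=\Bigl(\frac{h(v)}{r(a)}\Bigr)^{\alpha},
\end{equation}
so $p(a)+p(b)=1$. The \emph{share} of the top node is $1$, and the share of a child $a$ of $v$ is $\mu(a)\defeq p(a)\mu(v)$. The shares of the frontiers sum to $1$.

The \emph{value} $V$ of the state is the reach of the top node. Since $h(v)\le\min(r(a),r(b))$, the value is at most the depth of any frontier.

\section{Proposition 1: the shares change slowly}

Both of our algorithms follow one deterministic evolution of the state, which we call the \emph{frontier process}. A point of the tree is \emph{live} in round $t$ if some vertex of $L_t$ lies at or below it. There are two \emph{operations} on a frontier $q$, and each is carried out continuously.
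\begin{itemize}
\item A \emph{deletion} lets $\ell(q)$ tend to infinity in the formulas above, while the point $q$ stays where it is. If $v$ is the parent of $q$ and $b$ its sibling, then $p(q)\to0$ and $h(v)\to r(b)$. The limiting shares and value are therefore those of the state without $q$, and we remove $q$.
\item A \emph{step} applies to a live $q\notin L_t$. If one direction below $q$ is live, then $q$ moves down in that direction. If two are live, then $q$ becomes a fork, and two new frontiers move down from it at equal speed; we call this a \emph{splitting} step. The step ends as soon as a moving frontier reaches the next vertex of the tree or $\mu(q)$ has halved.
\end{itemize}
The process starts from the state $\{s\}$. In round $t$, it first deletes the frontiers that are not live, one at a time. Then, as long as some frontier outside $L_t$ has share at least $4\eta$, it makes a step there.

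These rules keep every vertex of $L_t$ at or below a frontier. In particular, the last frontier is never deleted. Distinct live frontiers lie above distinct vertices of $L_t$, so there are never more than $w$ frontiers.

During an operation on $q$, the reach $r(q)$ increases. If the moving frontiers of a step advance by $dy$, then $dr(q)$ equals $dy$, or $2^{-1/\alpha}dy$ for a splitting step. In both cases
\begin{equation}\label{advance}
dy\le2\,dr(q).
\end{equation}
Let $A(q)$ be the set of forks strictly above $q$. Their heights increase during the operation. For $v\in A(q)$, let $\theta_v$ be the proportion of the child of $v$ that does not lead to $q$.

\begin{lemma}[least share]\label{least}
At all times, every frontier that is not being deleted has share at least $\eta$.
\end{lemma}
\begin{proof}
Consider an operation on $q$, and list $A(q)$ from the top as $v_1,v_2,\ldots$. Let $b$ be the child of $v_i$ that does not lead to $q$. By~\eqref{proportion},
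\[
\mu(b)=\Bigl(\frac{h(v_1)}{r(b)}\prod_{j=2}^{i}\frac{h(v_j)}{\ell(v_j)+h(v_j)}\Bigr)^{\alpha}.
\]
Every factor is nondecreasing, and the proportions below $b$ do not change. Hence no other frontier loses share. A step starts with $\mu(q)\ge4\eta$ and keeps $\mu(q)\ge2\eta$. In a splitting step, each new frontier receives half of this.
\end{proof}

\begin{proposition}[the frontier process]\label{process}
The frontier process has the following properties.
\begin{enumerate}
\item[(a)] Round $t$ ends after finitely many operations, and then every frontier of share at least $4\eta$ is in $L_t$.
\item[(b)] At all times, any two frontiers below a fork $v$ are at distance at most $2e\,h(v)$.
\item[(c)] The value $V$ increases continuously from $0$ and never exceeds $\Lambda$. During an operation on $q$, each $\theta_v$ increases, and
\begin{equation}\label{shift}
\sum_{v\in A(q)}\mu(v)h(v)\,d\theta_v\le2e\alpha^2\,dV.
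\end{equation}
During a step we also have
\begin{equation}\label{ride}
\mu(q)\,dy\le2e\,dV.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The revealed tree is finite and frontiers only move down, so only finitely many steps split a frontier or end at a vertex. After these, the shape of the state is fixed. Its lengths are bounded above and, except for the top one, bounded away from $0$. Each $\ln\mu(q)$ is then a Lipschitz function of the lengths. Every further step halves a share, so it advances by an amount bounded away from $0$, and there are finitely many such steps. The second assertion is the stopping rule.

(b) We claim that $d(v,q)\le h(v)\bigl(\mu(v)/\mu(q)\bigr)^{1/\alpha}$ for a frontier $q$ at or below a node $v$. This is clear for $v=q$. Otherwise let $a$ be the child of $v$ that leads to $q$. By induction and~\eqref{proportion},
\[
d(v,q)\le\ell(a)+h(a)\Bigl(\frac{\mu(a)}{\mu(q)}\Bigr)^{1/\alpha}
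\le r(a)\Bigl(\frac{\mu(a)}{\mu(q)}\Bigr)^{1/\alpha}
=h(v)\Bigl(\frac{\mu(v)}{\mu(q)}\Bigr)^{1/\alpha}.
\]
Lemma~\ref{least} gives $d(v,q)\le e\,h(v)$ unless $q$ is being deleted. In that case the bound held when the deletion began, and it persists because $q$ stays in place while $h(v)$ grows.

(c) Some frontier lies at or above $g$ and is not being deleted, so $V\le\Lambda$. If $a$ is the child of $v$ that leads to $q$, differentiating~\eqref{height} gives $dh(v)=p(a)^{1+1/\alpha}\,dr(a)$. Applying this along the path from the top,
\begin{equation}\label{chain}
dV=\mu(q)^{1+1/\alpha}\,dr(q)=\mu(v)^{1+1/\alpha}\,dh(v)\qquad\text{for all }v\in A(q).
\end{equation}
In a step $\mu(q)^{-1/\alpha}\le e$, and~\eqref{ride} follows from~\eqref{advance}.

Now let $b$ be the other child of $v$. Then $\theta_v=(h(v)/r(b))^\alpha$ with $r(b)$ fixed, so
\begin{equation}\label{theta}
h(v)\,d\theta_v=\alpha\theta_v\,dh(v).
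\end{equation}
Since $\mu(v)\ge\mu(b)\ge\eta$, equations~\eqref{chain} and~\eqref{theta} give
\[
\mu(v)h(v)\,d\theta_v=\alpha\theta_v\,\mu(v)^{-1/\alpha}\,dV\le e\alpha\theta_v\,dV.
\]
Finally, suppose $A(q)$ is nonempty, and let $u$ be the parent of $q$. The share $\mu(u)$ is the product of $1-\theta_v$ over the other forks of $A(q)$. Using $\theta\le-\ln(1-\theta)$,
\[
\sum_{v\in A(q)}\theta_v\le1+\ln\frac1{\mu(u)}\le1+\alpha\le2\alpha.
\]
The last two displays prove~\eqref{shift}.
\end{proof}

\section{Proposition 2: two randomized robots achieve \texorpdfstring{$O(\log^2w)$}{O(log2 w)}}

A \emph{walker} is a point that moves online in the tree, starting at $s$, with no obligation to serve. It is \emph{present} in round $t$ if it ends that round on $L_t$, and \emph{absent} otherwise. We count it as present in round $0$.

\begin{lemma}[a walker that is rarely absent]\label{walker}
There is a randomized walker that travels an expected distance of at most $36\alpha^2\Lambda$, is absent in any given round with probability at most $4w\eta$, and is present in the last round.
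\end{lemma}
\begin{proof}
Run the frontier process. When a fork $v$ is created, order its two directions and draw an independent uniform number $U_v\in(0,1)$. At all times, $v$ points to its first child if that child's proportion is at least $U_v$, and to its second child otherwise. The walker stays on the frontier reached by following the pointers from the top node. It is thus at or below a node $v$ with probability $\mu(v)$, and it leaves a frontier before that frontier is removed.

By Proposition~\ref{process}(a), the frontiers outside $L_t$ have total share at most $4w\eta$ at the end of round $t$. In the last round a single frontier remains. It has share $1$, so it reaches $g$.

The walker moves in two ways during an operation on $q$. It may ride on a moving frontier, at expected cost $\mu(q)\,dy$. It may also change frontier because a pointer above it flips. The pointer of $v\in A(q)$ flips with probability $d\theta_v$. Given the moment of the flip, the walker is below $v$ with probability $\mu(v)$, because this event depends only on the numbers drawn at higher forks. The move costs at most $2e\,h(v)$ by Proposition~\ref{process}(b). Integrating~\eqref{shift} and~\eqref{ride}, the expected distance is at most
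\[
(2e+4e^2\alpha^2)\Lambda\le36\alpha^2\Lambda.\qedhere
\]
\end{proof}

The number of rounds is not bounded in terms of $w$, so two independent walkers may still be absent together many times. In such rounds we fall back on Fact~\ref{one-upper}, using the robot whose walker was present more recently. All the moves that this robot has to make up then belong to rounds in which the other walker was absent as well.

\begin{proposition}[randomized upper bound]\label{rand-upper}
$R(w,2)=O(\log^2w)$.
\end{proposition}
\begin{proof}
Take $\eta=1/(4w^3)$ and simulate two independent walkers from Lemma~\ref{walker}. Each is absent in a given round with probability at most $w^{-2}$, and each travels an expected distance of at most
\[
W\defeq36\ln^2(4w^3)\,\Lambda.
\]
Let $X^i_t$ be the position of walker $i$ after round $t$, and let $\tau_i(t)\le t$ be the latest round in which it was present.

We define a vertex $Y^i_t\in L_t$ for every $t$. If walker $i$ is present, then $Y^i_t\defeq X^i_t$. When it becomes absent after round $a$, we start a fresh simulation of the algorithm of Fact~\ref{one-upper}, with independent random choices. Its source is $X^i_a$ and its next layers are $L_{a+1},L_{a+2},\ldots$. Consecutive layers are completely joined, with lengths given by $d$, in units that make the shortest edge at the source have length $1$. For as long as the walker remains absent, $Y^i_t$ is the position of this simulated robot.

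Round $t$ is served by a robot $i$ for which $\tau_i(t)$ is largest, with ties going to robot~1. That robot moves to $Y^i_t$, and the other stays still.

We bound the cost of robot~1; the same argument applies to robot~2. Define
\[
c_t\defeq
\begin{cases}
d(Y^1_{t-1},Y^1_t),&\text{if walker 1 is absent in round }t,\\
0,&\text{otherwise},
\end{cases}
\]
and let $I_t$ indicate that walker~2 is absent in round $t$. The frontier process is deterministic, so $c_t$ and $I_t$ are independent.

Let $a<b$ be consecutive rounds in which walker~1 is present. Let $t^*$ be the last round strictly between them that robot~1 serves, or $t^*=a$ if there is none. Then $\tau_2(t^*)\le a$, so $I_t=1$ for all $a<t\le t^*$. The route
\[
X^1_a,\ Y^1_{a+1},\ \ldots,\ Y^1_{t^*},\ X^1_a,\ X^1_b
\]
therefore has length at most $d(X^1_a,X^1_b)+2\sum_{a<t<b}c_tI_t$. The concatenation of these routes contains, in order, all the vertices that robot~1 serves. By the triangle inequality and independence,
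\begin{equation}\label{robot-one}
\E[\text{cost of robot 1}]\le W+\frac2{w^2}\sum_t\E[c_t].
\end{equation}

Now condition on walker~1. In rounds $a+1,\ldots,b-1$, the simulated robot behaves as it would on the instance with layers
\[
\{X^1_a\},\ L_{a+1},\ \ldots,\ L_{b-1},\ \{X^1_b\}.
\]
The tree path from $X^1_a$ to $X^1_b$ passes through the ancestors of $X^1_b$ in all the intermediate layers. So the optimum of this instance is $d(X^1_a,X^1_b)$, and by Fact~\ref{one-upper} the conditional expectation of $\sum_{a<t<b}c_t$ is at most $C_0w^2d(X^1_a,X^1_b)$. Summing over the pairs $a,b$ and removing the conditioning gives
\[
\sum_t\E[c_t]\le C_0w^2W.
\]
By~\eqref{robot-one} and~\eqref{depth}, the two robots pay at most $2(1+2C_0)W=O(\log^2w)\cdot\OPT$ in expectation.
\end{proof}

\section{Proposition 3: two randomized robots need \texorpdfstring{$\Omega(\log^2w)$}{Omega(log2 w)}}

Fact~\ref{one-lower} does not apply to a team directly, because the robots can divide the requests between them. We prevent this by placing in each request a short obstacle that is expensive for a robot working alone.

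A \emph{gadget} is a random instance with finitely many outcomes, each a tree with $\OPT=1$ in which every vertex other than the source has its parent in the preceding layer. A \emph{quitting robot} is a deterministic online algorithm with one robot that may stop for good at any moment, and must serve every round until then. The next lemma is a variant of the linear lower bound of~\cite{Fiat}. Its proof is in Appendix~\ref{section-gadget}.

\begin{lemma}[an obstacle for one robot]\label{gadget}
For every integer $k\ge1$ and every $\delta>0$, there is a gadget of width at most $k$ on which every quitting robot has expected cost at least
\[
\frac k2\,\Pr[\text{the robot never quits}]-\delta.
\]
\end{lemma}

Each obstacle lengthens the shortest path a little, so we must limit the number of requests. A standard work function argument does this.

\begin{lemma}[few requests]\label{few}
On a connected graph with at most $n$ vertices and unit edges, a request sequence for set chasing can be replaced online by a sequence of at most $n(\opt+n)$ requests, with the same value of $\opt$, such that serving the new sequence also serves the original one.
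\end{lemma}
\begin{proof}
Let $d_M$ be the metric, $o$ the starting point, and $S_1,S_2,\ldots$ the requests. Define
\[
f_0(v)\defeq d_M(o,v),\qquad f_j(v)\defeq\min_{u\in S_j}\bigl[f_{j-1}(u)+d_M(u,v)\bigr].
\]
Thus $f_j(v)$ is the least cost of serving $j$ requests and ending at $v$. These functions are integer-valued, $1$-Lipschitz, nondecreasing in $j$, and at most $\opt+n$. Also, $f_j=f_{j-1}$ on $S_j$.

Let $S'_j$ be the set of $v$ such that $f_j(v)<f_j(u)+d_M(u,v)$ for all $u\ne v$. Then $S'_0=\{o\}$, and $S'_j\subseteq S_j$ for $j\ge1$. Given $v$, choose $u$ with $f_j(v)=f_j(u)+d_M(u,v)$ and with $f_j(u)$ as small as possible. By the triangle inequality, $u\in S'_j$. Hence replacing $S_j$ by $S'_j$ does not change $f_j$.

We issue $S'_j$ if $f_j\ne f_{j-1}$, and nothing otherwise. In the second case the server is already in $S'_{j-1}=S'_j\subseteq S_j$. Each issued request increases $\sum_vf_j(v)$ by at least $1$, which gives the bound on their number.
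\end{proof}

\begin{proposition}[randomized lower bound]\label{rand-lower}
$R(w,2)=\Omega(\log^2w)$.
\end{proposition}
\begin{proof}
Let $w$ be large, let $n\defeq\lfloor(w/2)^{1/3}\rfloor$, and let $M$ be the graph of Fact~\ref{one-lower}. Suppose a team of two robots is $c$-competitive for width $w$. We turn it into an algorithm for set chasing on $M$. By Lemma~\ref{few}, we may assume that the requests $S_1,\ldots,S_J$ satisfy
\begin{equation}\label{requests}
J/n\le\opt+n.
\end{equation}

We build an instance online, with one \emph{block} of layers for each request. On receiving $S_j$, draw an independent gadget $\Gamma_j$ from Lemma~\ref{gadget}, with $k=2n^2$ and $\delta=1$, and divide its lengths by $n$. Block $j$ consists of identical parallel copies of $\Gamma_j$, one for each $u\in S_j$. Its width is at most $2n^3\le w$. Label the vertices of each copy by its $u$, and label the source of the instance by the server's starting point. Join the first layer of the block completely to the preceding layer, giving each edge the distance in $M$ between the labels of its ends. After the last block, attach the goal by edges of length $1$. Following an optimal server shows that
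\[
1\le\OPT\le\opt+J/n+1\le2\,\opt+n+1.
\]

We simulate the team on block $j$ as soon as it is built. Let $C_j$ be the team's cost in the rounds of this block. The gadgets are independent of the team's random choices, so
\begin{equation}\label{team}
\sum_j\E[C_j]\le c\,(2\,\opt+n+1).
\end{equation}

Call block $j$ \emph{missed} if robot~1 ends none of its rounds on the current layer. Condition on the team's random choices and on the earlier gadgets. Project every copy in block $j$ onto $\Gamma_j$, and project all earlier vertices to the source of $\Gamma_j$. This does not lengthen any walk. Until robot~1 first ends a round of the block on the current layer, robot~2 must serve every round. The projection of robot~2 is therefore a quitting robot on $\Gamma_j$, which never quits exactly when the block is missed. By Lemma~\ref{gadget},
\begin{equation}\label{missed}
\E[C_j]\ge n\Pr[\text{block $j$ is missed}]-1/n.
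\end{equation}

If block $j$ is not missed, robot~1 visits a vertex with a label in $S_j$ during the block, and our server moves to that label. If it is missed, our server moves to an arbitrary point of $S_j$. The label of robot~1 travels no farther in $M$ than robot~1 does in the instance. Since $M$ has diameter less than $n$, each missed block adds at most $2n$ to this distance. By~\eqref{requests}, \eqref{team} and~\eqref{missed}, the expected cost of the server is at most
\[
\begin{aligned}
\sum_j\E[C_j]+2n\sum_j\Pr[\text{block $j$ is missed}]
&\le3\sum_j\E[C_j]+2J/n\\
&\le(6c+2)\,\opt+3c(n+1)+2n.
\end{aligned}
\]
Fact~\ref{one-lower} now gives $6c+2\ge c_0\log^2n$, and so $c=\Omega(\log^2w)$.
\end{proof}

\section{Proposition 4: deterministic robots divide the exponent}

In this section and the next, $1\le\lambda\le w$ and $N\defeq\lambda2^{w/\lambda}$. We run the frontier process with $\eta=1/(8N)$ and keep all robots on frontiers.

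Let $z(v)$ be the number of robots at or below a node $v$. The \emph{discrepancy} of a fork $v$ with children $a,b$ is
\[
\Delta_v\defeq\bigl|z(a)-p(a)z(v)\bigr|=\bigl|z(b)-p(b)z(v)\bigr|.
\]
The algorithm will maintain
\begin{equation}\label{balanced}
\Delta_v\le\tfrac12+\eps\quad\text{for every fork }v,\qquad\text{where }\eps\defeq\frac{\lambda}{4w}\le\frac14.
\end{equation}

\begin{lemma}[some robot has a large share]\label{large}
If~\eqref{balanced} holds, then some robot is on a frontier of share at least $4\eta$.
\end{lemma}
\begin{proof}
Telescoping along the path of each robot, and omitting nodes without robots, we obtain
\[
\sum_{\text{frontiers }q}z(q)\log_2\frac{z(q)}{\lambda\mu(q)}
=\sum_{\text{forks }v}\ \sum_{\text{children }a\text{ of }v}z(a)\log_2\frac{z(a)}{p(a)z(v)}.
\]
At a fork $v$, at most one child gives a positive term, and that child has $p(a)z(v)=z(a)-\Delta_v$. By Bernoulli's inequality, its term is
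\[
-\log_2\Bigl(1-\frac{\Delta_v}{z(a)}\Bigr)^{z(a)}
\le-\log_2(1-\Delta_v)\le-\log_2\bigl(\tfrac12-\eps\bigr)\le1+4\eps.
\]
The last inequality holds by convexity, since it is an equality for $\eps=0$ and $\eps=1/4$. There are fewer than $w$ forks, so the whole sum is at most $w(1+4\eps)=w+\lambda$. The numbers $z(q)$ add up to $\lambda$. Hence some $q$ with $z(q)\ge1$ has $z(q)/(\lambda\mu(q))\le2^{w/\lambda+1}$, which gives $\mu(q)\ge1/(2N)=4\eta$.
\end{proof}

\begin{lemma}[adding or removing a robot]\label{route}
A robot can be added at a frontier at or below any node $u$ so that every fork $v$ at or below $u$ ends with discrepancy at most $\max(\Delta_v,1/2)$. If $z(u)\ge1$, the same holds for removing a robot.
\end{lemma}
\begin{proof}
Descend from $u$, choosing at each fork the child that gives the smaller new discrepancy. Let $x=z(a)-p(a)z(v)$ be the old signed discrepancy. The two possible new values are $x-p(a)$ and $x+p(b)$ for an addition, and $x-p(b)$ and $x+p(a)$ for a removal. In both cases they differ by $1$ and lie on opposite sides of $x$. If they lie on opposite sides of $0$, one has absolute value at most $1/2$. Otherwise one lies between $0$ and $x$.

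A removal never chooses a child $a$ with $z(a)=0$. That choice would give discrepancy $1+p(a)(z(v)-1)$, while the other gives $p(a)(z(v)-1)$.
\end{proof}

\begin{proposition}[deterministic upper bound]\label{det-upper}
$D(w,\lambda)=O(N\log^4N)$.
\end{proposition}
\begin{proof}
Robots ride on their frontiers. At the start of a splitting step, the robots at $q$ are divided as evenly as possible, so the new fork has discrepancy at most $1/2$. Whenever some $\Delta_v$ reaches $1/2+\eps$, we make a \emph{transfer} at $v$: using Lemma~\ref{route} twice, we move one robot from below the child with a surplus to below the other child. This lowers $\Delta_v$ to $1/2-\eps$ and does not affect the forks above $v$. So~\eqref{balanced} is maintained.

During the deletion of $q$, we have $p(q)\to0$, and~\eqref{balanced} forces all robots off $q$. By Lemma~\ref{large} and Proposition~\ref{process}(a), every round is served. It remains to bound the cost.

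We first compare the numbers of robots with the shares. For a child $a$ of $v$, condition~\eqref{balanced} gives
\[
\frac{z(a)}{\mu(a)}\le\frac{z(v)}{\mu(v)}+\frac1{\mu(a)}.
\]
Consider an operation on $q$, and let $v$ be a fork in $A(q)$, or $q$ itself if the operation is a step. By Lemma~\ref{least}, the nodes from $v$ up to the top have shares at least $\eta,2\eta,3\eta,\ldots$. There are at most $w$ of them, and $\lambda\le1/\eta$. Hence
\begin{equation}\label{density}
\frac{z(v)}{\mu(v)}\le\lambda+\sum_{j=1}^w\frac1{j\eta}\le Q\defeq\frac{2+\ln w}{\eta}.
\end{equation}
By~\eqref{ride}, riding costs at most $2eQ\Lambda$ in total.

For the transfers, define
\[
\Psi\defeq\sum_{\text{forks }v}h(v)\,\max\bigl(\Delta_v-\tfrac12,\,0\bigr).
\]
Initially $\Psi=0$. A new fork contributes $0$ throughout its splitting step, and removing a fork does not increase $\Psi$. A transfer at $v$ lowers $\Psi$ by at least $\eps h(v)$, by Lemma~\ref{route}, and it costs at most $2e\,h(v)$, by Proposition~\ref{process}(b).

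Between transfers, only the terms with $v\in A(q)$ change, and $|d\Delta_v|\le z(v)\,d\theta_v$. Suppose $\Delta_v>1/2$. Then $\theta_vz(v)$ differs from a nonnegative integer by an amount in $(1/2,3/4]$, so $\theta_vz(v)\ge1/4\ge\eps$. By~\eqref{theta},
\[
\bigl(\Delta_v-\tfrac12\bigr)\,dh(v)\le\theta_vz(v)\,dh(v)\le z(v)h(v)\,d\theta_v.
\]
Together with~\eqref{density} and~\eqref{shift}, this gives
\[
d\Psi\le2\sum_{v\in A(q)}z(v)h(v)\,d\theta_v\le4eQ\alpha^2\,dV.
\]
The total increase of $\Psi$ is thus at most $4eQ\alpha^2\Lambda$. In particular, each operation has finitely many transfers, since the heights in $A(q)$ are positive and increasing. All transfers together cost at most $(2e/\eps)\cdot4eQ\alpha^2\Lambda$.

By~\eqref{depth}, the competitive ratio is
\[
O\Bigl(\frac{Q\alpha^2}{\eps}\Bigr)=O\Bigl(N\cdot\frac w\lambda\cdot\log w\cdot\log^2N\Bigr).
\]
This is $O(N\log^4N)$, because $w/\lambda\le\log_2N$ and $w\le N$.
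\end{proof}

\section{Proposition 5: the exponent \texorpdfstring{$w/\lambda$}{w/lambda} is necessary}

The exponential lower bound for one robot~\cite{Fiat} nests forks so that each level doubles the cost. We use the same doubling, but keep a fork open only while it contains a robot. Each level then uses at most $\lambda$ units of width.

\begin{proposition}[deterministic lower bound]\label{det-lower}
$D(w,\lambda)\ge N/8$.
\end{proposition}
\begin{proof}
We build a tree against a given lazy deterministic algorithm. Call the vertices of the latest layer \emph{tips}. To form the next layer we extend some tips and drop others. Every remaining tip receives one child at distance $0$, which takes over its role.

Fix integers $k\ge0$ and $m\ge1$, and define
\[
a_0\defeq1,\qquad a_j\defeq(2m)^{j-1}+m\,a_{j-1}.
\]
The construction consists of \emph{tasks} of orders $0,\ldots,k$. A task first \emph{waits} at a single tip. It is \emph{opened} when a robot serves that tip. The vertex served becomes its root, and the subtree at that vertex is its \emph{region}. An open task of order $j$ \emph{finishes} by being completed or abandoned, and it then leaves one tip at distance $a_j$ below its root. The rules are as follows.
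\begin{itemize}
\item Opening a task of order $0$ appends an edge of length $1$. The task is \emph{completed} when a robot serves the resulting tip.
\item Opening a task of order $j\ge1$ appends two edges of length $(2m)^{j-1}$, called \emph{stems}. Each stem starts a branch, which runs $m$ subtasks of order $j-1$ in succession. The first waits at the end of the stem, and each later one waits at the tip left by its predecessor. The first branch to finish all its subtasks has its tip dropped. When the second has also done so, the task is \emph{completed} and leaves the tip of that branch.
\item To \emph{abandon} an open task of order $j$, extend one of its tips to distance $a_j$ below its root, drop its other tips, and discard its unfinished subtasks. This is possible because, by induction, none of its tips is deeper than that.
\end{itemize}
We begin by opening a task of order $k$ at $s$. After each round, we abandon the open tasks whose regions contain no robot, highest order first. This does not affect the tip just served. That tip belongs either to a waiting task, which we open, or to an open task of order $0$, which we complete.

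There are finitely many tasks, and the top one is never abandoned. So it is eventually completed, and we attach the goal to the tip that it leaves, at distance $0$. Then
\[
\OPT=a_k=m^k\Bigl(1+\frac{2^k-1}{m}\Bigr).
\]

We claim that the robots travel at least $(2m)^j$ on the edges appended within a completed task of order $j$. For $j=0$, a robot has crossed the unit edge. For $j\ge1$, the task has $2m$ finished subtasks. Each completed subtask accounts for $(2m)^{j-1}$ on its own edges, by induction. Now consider an abandoned subtask. While it was open, the robot that opened it left its region. Since the algorithm is lazy, that robot moved to a tip outside the region. All tips below the stem of the branch were inside the region at the time, so the robot crossed the stem and paid $(2m)^{j-1}$. The subtasks of a branch are open in disjoint periods, so these crossings are distinct. This proves the claim. The ratio is therefore at least $(2m)^k/a_k$, which tends to $2^k$ as $m\to\infty$.

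It remains to bound the width. When a layer is revealed, every open task has a robot in its region, and open tasks of the same order have disjoint regions. So at most $\min(\lambda,2^i)$ tasks of order $k-i$ are open. Each open task of positive order adds at most one tip. Let $b\defeq\lfloor\log_2\lambda\rfloor$ and choose $k\defeq b+\lfloor w/\lambda\rfloor-1$. The width is at most
\[
1+\sum_{i=0}^{k-1}\min(\lambda,2^i)\le2^b+\lambda(k-b)\le\lambda\lfloor w/\lambda\rfloor\le w,
\]
and $2^k\ge(\lambda/2)\,2^{w/\lambda-2}=N/8$.
\end{proof}

\section{Main result}

We can now state the answer to the problem raised in~\cite{KMSY}. All implied constants are absolute.

\begin{theorem}
For layered graphs of width $w\ge2$, with cost measured by total distance, the following hold.
\begin{enumerate}
\item[(i)] $R(w,2)=\Theta(\log^2w)$.
\item[(ii)] $\ln w\le R(w,\lambda)\le O(\log^2w)$ for every $\lambda\ge2$.
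\item[(iii)] $N/8\le D(w,\lambda)\le O(N\log^4N)$ for every $1\le\lambda\le w$, where $N=\lambda2^{w/\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{rand-upper} and~\ref{rand-lower} give (i), and Propositions~\ref{det-upper} and~\ref{det-lower} give (iii). The upper bound in (ii) follows by leaving all but two robots at the source.

The lower bound in (ii) is the usual harmonic argument. Take $w$ disjoint paths from the source, each with a first edge of length $1$ and later edges of length $0$. In each round after the first, end a uniformly random surviving path, until only one is left. Then $\OPT=1$. By Yao's principle~\cite{Yao}, it is enough to consider a deterministic team. Mark a path on which the first round is served. Whenever the most recently marked path ends, mark a path on which the current round is served. When $j\ge2$ paths survive, the marked one is the next to end with probability $1/j$. The expected number of marked paths is therefore $\sum_{j=1}^w1/j\ge\ln w$, and the team has paid at least $1$ on each.
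\end{proof}

\section{Discussion}

On the rays, a robot learns only about the ground that it covers, and a team gains at most a constant factor in the deterministic ratio. On a layered graph, one well-placed robot reveals the next layer to the whole team, and the others can wait until a cheap route is visible. The same effect appears in set chasing. Applying Proposition~\ref{rand-upper} with the requests as layers shows that, in any metric space, two randomized servers chasing sets of at most $w$ points are $O(\log^2w)$-competitive against one offline server, up to an additive constant.

Two gaps remain. For $\lambda\ge3$ we know only that $R(w,\lambda)$ lies between $\ln w$ and $O(\log^2w)$. The proof of Proposition~\ref{rand-lower} does not extend, because it would need an obstacle of polynomial cost for two robots, and Proposition~\ref{rand-upper} shows that there is none. For deterministic teams, we do not know whether the factor $\log^4N$ can be removed when $\lambda\ge2$, as it can for $\lambda=1$ by~\cite{CT}.

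\appendix

\section{Construction of the obstacle}\label{section-gadget}

\begin{proof}[Proof of Lemma~\ref{gadget}]
Call a gadget \emph{$k$-hard} if it has width at most $k$ and every deterministic robot that never quits pays at least $k/2$ on it in expectation. A single unit edge is $1$-hard. The lemma follows by induction from the two parts below.

\medskip
\noindent\textbf{Part 1: a $k$-hard gadget yields the lemma for $k$.}

The gadget has finitely many outcomes, so there is a number $B$ such that a robot can finish any outcome, from any position in any round, at cost at most $B$. For example, it can always move to a nearest vertex of the current layer. Take an integer $m\ge\max(1,B/\delta)$. Concatenate $m$ independent copies of the gadget, each scaled by $1/m$, identifying the goal of each copy with the source of the next.

Fix a quitting robot, and let $Z_j$ be its cost in the rounds of copy $j$. Condition on the earlier copies, and suppose the robot has not yet quit. Project its moves onto copy $j$, and let it finish that copy at extra cost at most $B/m$ if it quits there. This is a robot that never quits on copy $j$, and therefore
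\[
\E[Z_j]+\frac Bm\Pr[\text{it quits in copy }j]
\ge\frac k{2m}\Pr[\text{it does not quit before copy }j]
\ge\frac k{2m}\Pr[\text{it never quits}].
\]
The robot quits at most once. Summing over $j$ gives the required bound, since $B/m\le\delta$.

\medskip
\noindent\textbf{Part 2: the lemma for $k$ yields a $(k+1)$-hard gadget.}

Start two branches at the source, each with an edge of length $k$. Then run $m$ stages. In each stage, append a gadget from the lemma, with $\delta=1/4$, first to the left branch and then to the right branch. All these gadgets are independent. While one branch receives its gadget, the other is continued by edges of length $0$. Finally, attach the goal by an edge of length $0$ to the end of a uniformly random branch. The width is at most $k+1$, and the goal is at distance $k+m$.

At the start of a stage the robot is at the end of one branch. Regard it as quitting the gadget of that branch when it first ends a round of the stage on the other branch. If it does so, it pays $2k$ on the two initial edges, in addition to its cost inside the gadget. If $\pi$ is the probability that it quits, its expected cost in the stage is at least
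\[
\frac k2(1-\pi)-\frac14+2k\pi\ge\frac k2-\frac14.
\]
In the last round it is on the wrong branch with probability $1/2$, and then pays $2(k+m)$. After all lengths are divided by $k+m$, its expected cost is at least
\[
\frac m{k+m}\Bigl(\frac k2-\frac14\Bigr)+1,
\]
which exceeds $(k+1)/2$ when $m$ is large.
\end{proof}

\section{Terminology and notation}\label{section-notation}

\renewcommand{\arraystretch}{1.1}
\noindent
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{1.46in}>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Notation/term} & \textbf{Meaning}\\
\midrule
$w$, $\lambda$ & Width of the graph and number of robots.\\
$L_t$ & Layer revealed and served in round $t$.\\
$\OPT$, $\Lambda$ & Distance to the goal in the graph and in the tree of Section~\ref{section-trees}.\\
$D(w,\lambda)$, $R(w,\lambda)$ & Optimal deterministic and randomized competitive ratios.\\
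$N$ & The quantity $\lambda2^{w/\lambda}$.\\
$\eta$, $\alpha$ & Lower bound on the share of a frontier, and $\alpha=\ln(1/\eta)$.\\
$\ph(x)=x^{-\alpha}$ & Weight of a reach or height $x$.\\
$\ell(v)$, $h(v)$, $r(v)$ & Length above node $v$, its height, and its reach $\ell(v)+h(v)$.\\
$p(v)$, $\mu(v)$ & Proportion of $v$ at its parent, and share of $v$.\\
$V$ & Value of the state: the reach of the top node.\\
$A(q)$ & Forks strictly above $q$.\\
$\theta_v$ & Proportion of the child of $v\in A(q)$ that does not lead to $q$.\\
Present, absent & Whether or not a walker ends round $t$ on $L_t$.\\
$z(v)$, $\Delta_v$ & Number of robots at or below $v$, and discrepancy of the fork $v$.\\
\bottomrule
\end{tabularx}

\begin{thebibliography}{99}
\bibitem{BCR} R.\ A.\ Baeza-Yates, J.\ C.\ Culberson and G.\ J.\ E.\ Rawlins, Searching in the plane, \emph{Information and Computation} \textbf{106} (1993), 234--252.
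\bibitem{BCC} X.\ Bai, C.\ Coester and R.\ Cosson, Unweighted layered graph traversal: passing a crown by entropy maximization, \emph{Proc.\ ACM--SIAM Symposium on Discrete Algorithms} (2025).
\bibitem{BCR22} S.\ Bubeck, C.\ Coester and Y.\ Rabani, Shortest paths without a map, but with an entropic regularizer, \emph{Proc.\ 63rd IEEE Symposium on Foundations of Computer Science} (2022); arXiv:2202.04551.
\bibitem{BCR23} S.\ Bubeck, C.\ Coester and Y.\ Rabani, The randomized $k$-server conjecture is false!, \emph{Proc.\ 55th ACM Symposium on Theory of Computing} (2023); arXiv:2211.05753.
\bibitem{Burley} W.\ R.\ Burley, Traversing layered graphs using the work function algorithm, \emph{Journal of Algorithms} \textbf{20} (1996), 479--511.
\bibitem{CV} A.\ Chiplunkar and S.\ Vishwanathan, Metrical service systems with multiple servers, arXiv:1206.5392, 2012.
\bibitem{CT} C.\ Coester and A.\ Tudose, Chasing small sets optimally against adaptive adversaries, arXiv:2605.10927, 2026.
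\bibitem{CM24} R.\ Cosson and L.\ Massouli\'e, Collective tree exploration via potential function method, \emph{Proc.\ Innovations in Theoretical Computer Science} (2024); arXiv:2311.01354.
\bibitem{CM26} R.\ Cosson and L.\ Massouli\'e, Polylogarithmic collective tree exploration, arXiv:2609.26789, 2026.
\bibitem{Fiat} A.\ Fiat, D.\ P.\ Foster, H.\ Karloff, Y.\ Rabani, Y.\ Ravid and S.\ Vishwanathan, Competitive algorithms for layered graph traversal, \emph{SIAM Journal on Computing} \textbf{28} (1998), 447--462.
\bibitem{KMSY} M.-Y.\ Kao, Y.\ Ma, M.\ Sipser and Y.\ Yin, Optimal constructions of hybrid algorithms, \emph{Journal of Algorithms} \textbf{29} (1998), 142--164; arXiv:cs/0101028.
\bibitem{KRT} M.-Y.\ Kao, J.\ H.\ Reif and S.\ R.\ Tate, Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem, \emph{Information and Computation} \textbf{131} (1996), 63--79.
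\bibitem{MY} Y.\ Ma and Y.\ L.\ Yin, On the cyclic assumption of the cow-path search algorithm, arXiv:2610.10253, 2026.
\bibitem{PY} C.\ H.\ Papadimitriou and M.\ Yannakakis, Shortest paths without a map, \emph{Theoretical Computer Science} \textbf{84} (1991), 127--150.
\bibitem{Ramesh} H.\ Ramesh, On traversing layered graphs on-line, \emph{Journal of Algorithms} \textbf{18} (1995), 480--512.
\bibitem{Yao} A.\ C.-C.\ Yao, Probabilistic computations: toward a unified measure of complexity, \emph{Proc.\ 18th IEEE Symposium on Foundations of Computer Science} (1977), 222--227.
\end{thebibliography}
\end{document}
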